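# Service Placement with Monotone Submodular Rewards and a Fixed Number of Resources: A 0.514-Approximation and a Nearly Matching Oracle Bound for Three Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the placement of indivisible services on heterogeneous edge nodes. Each node has strict capacities for a fixed number $d$ of resources, and the reward is an arbitrary monotone submodular function given by a value oracle. We give a randomized polynomial-time algorithm with expected approximation ratio $0.514$, for any number of nodes and any fixed $d$. For $d\ge3$, this is within one percent of the best possible: with polynomially many queries, no algorithm exceeds a constant $\rho_1<1-e^{-e/(e+1)}\approx0.5186$. The strict inequality separates general submodular rewards from explicitly listed coverage rewards, for which a linear program comes arbitrarily close to $1-e^{-e/(e+1)}$. The exact threshold between $0.514$ and $\rho_1$ remains open.

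## I. Introduction

An edge computing system must decide which services to host on each of its nodes. Pasteris, Wang, Herbster and He [1] formulated this decision as the general service placement (GSP) problem, which has heterogeneous service sizes, node capacities and user rewards. They obtained a deterministic ratio of $(1-e^{-1})/4$. They also observed that GSP is a case of separable assignment, where the ratio $1-e^{-1}$ is available [2], and of column-sparse submodular packing [3].

GSP leaves out two kinds of heterogeneity. First, a node has several resources, and services use them in different proportions [4]. Second, the reward need not decompose by service. A user may accept several implementations of a service [5], and a replica may be able to serve only a limited number of users. Such rewards are still monotone and submodular. We ask what guarantee is possible when both kinds of heterogeneity are present and no capacity may be exceeded.

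Existing results suggest the answer $1-e^{-1}$. Up to an arbitrarily small loss, this ratio is achievable for one node with a fixed number of resources [6], and for many nodes with unit-size services [7]. Nesting the first algorithm inside the second leads only to $1-e^{-(1-1/e)}\approx0.468$ (see [7], [8]). We know of no better published guarantee for the general problem.

The difficulty is that a large service determines which small services fit beside it. An algorithm must choose the large service without knowing the best small ones, and it can lose at both levels.

Our contributions are as follows.

1. For every fixed $d$, we give a randomized $0.514$-approximation for all monotone submodular rewards.
2. For $d\ge3$, we show that exceeding a constant $\rho_1<0.5187$ takes a number of value queries exponential in the number of nodes. This holds even when all nodes have the same capacities.
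3. We show that $\rho_1$ is strictly below a ratio achievable for explicitly listed coverage rewards. Thus the rewards of the type used in [1] do not describe the worst case.

## II. Problem Formulation

### A. Multi-Resource Service Placement (MSP)

*1) Input:* Let $S$ be the set of services and $V$ the set of nodes. A *replica* is an element of $\Omega:=S\times V$, and $\Omega_j$ is the set of replicas at node $j$. Replica $\omega$ has size $s_\omega\in\mathbb Q_{\ge0}^d$, and node $j$ has capacity $c_j\in\mathbb Q_{\ge0}^d$. We write $s(A):=\sum_{\omega\in A}s_\omega$ and compare vectors coordinatewise.

*2) Service Placement:* A placement $X\subseteq\Omega$ is *feasible* if $s(X\cap\Omega_j)\le c_j$ for all $j$. We discard replicas that do not fit on their own.

*3) Objective:* We maximize a monotone submodular function $f:2^\Omega\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, accessed through value queries. We write $f(A\mid B):=f(A\cup B)-f(B)$ and denote the optimal reward by $\mathrm{OPT}$.

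### B. Set Rewards

A *set reward* is an explicitly listed coverage function
$$f(X)=\sum_k r_k\,\mathbf 1[X\cap W_k\ne\emptyset],\qquad W_k\subseteq\Omega,\quad r_k\ge0 .$$
Suppose each user has a value for every replica and takes the best one placed. The telescoping conversion of [1], applied to replicas instead of nodes, turns this into a set reward.

### C. Main Results

Let
$$\kappa:=1-e^{-1},\qquad \gamma_*:=\frac e{e+1},\qquad \rho_*:=1-e^{-\gamma_*}=0.51860\ldots$$
Let $\gamma_0=0.7216\ldots$ be the unique solution of
$$e^{-\gamma}=\gamma e^{-\kappa}+(1-\gamma)e^{-1},\tag{1}$$
and let $\rho_0:=1-e^{-\gamma_0}=0.51406\ldots$

**Theorem 1.** *For every fixed $d\ge1$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible placement with expected reward at least $(\rho_0-\varepsilon)\mathrm{OPT}$.*

**Theorem 2.** *There are constants $\rho_1<\rho_*$ and $c>0$ such that the following holds for every $d\ge3$ and all large $N$. Every randomized algorithm making at most $2^{cN}$ value queries has expected reward at most $\rho_1\mathrm{OPT}$ on some instance with $N$ nodes and $O(N^2)$ services. In this instance, neither capacities nor service sizes depend on the node.*

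The following benchmark shows why the strict inequality in Theorem 2 matters.

**Theorem 3.** *For set rewards and every fixed $d\ge1$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible placement with expected reward at least $(\rho_*-\varepsilon)\mathrm{OPT}$.*

**Outline:** Section III defines fractional plans. Section IV rounds them and proves Theorem 3. Sections V and VI prove Theorems 1 and 2. Section VII discusses related work, and Section VIII concludes.

## III. Fractional Plans

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and let $K:=4d/\varepsilon^3$. Our losses will be $O(d\varepsilon)$, so rescaling $\varepsilon$ gives the stated ratios.

**Definition 1.** A *core* at node $j$ is a set $L\subseteq\Omega_j$ with $|L|\le dK/\varepsilon$ and $s(L)\le c_j$. Empty cores at different nodes count as different. The residual capacity of $L$ is $\bar c_L:=c_j-s(L)$. Let $\mathcal Y_L$ be the set of $y\in[0,1]^{\Omega_j}$ such that
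$$\sum_\omega s_\omega y_\omega\le\bar c_L,\qquad y_\omega=0\ \text{ unless }\ s_\omega\le\bar c_L/K .$$

**Definition 2.** A *plan* $\pi=(\mu,z)$ consists of a probability distribution $(\mu_L)$ on the cores of each node, and vectors $z_L\in\mu_L\mathcal Y_L$. We put $y_L:=z_L/\mu_L$, with $y_L:=0$ if $\mu_L=0$, and $Y_j:=\sum_{L\text{ at }j}z_L$.

The plans form a polytope $\Pi$ with a polynomial-size description.

**Lemma 1.** *There is a placement $O=\bigcup_j(L_j^*\cup A_j)$ with $f(O)\ge(1-d\varepsilon)\mathrm{OPT}$, where $L_j^*$ is a core at $j$ and $\mathbf 1_{A_j}\in\mathcal Y_{L_j^*}$.*

*Proof.* See Appendix A. ∎

Let $\pi^*$ be the plan that chooses $L_j^*$ with probability one and has $z_{L_j^*}=\mathbf 1_{A_j}$.

For $v\ge0$, let $\mathcal P(v)$ contain each $\omega$ independently with probability $1-e^{-v_\omega}$. If $g$ is monotone submodular and $G(v):=\mathbb E\,g(\mathcal P(v))$, then
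$$\partial_\omega G(v)=\mathbb E\,g(\omega\mid\mathcal P(v)).\tag{2}$$
In particular, $G$ is concave along nonnegative directions.

## IV. Node Allocation

### A. Placing Services

Like the second slot allocation algorithm of [1], we first label each node and then fill it.

**Procedure:** Given a plan $\pi$ and $\gamma\in[0,1]$, treat each node $j$ independently.

- With probability $\gamma$, the node is *dedicated*. It draws a core $L$ from $\mu$ and receives $L\cup\mathcal P(y_L)$.
- With probability $1-\gamma$, the node is *mixed*. It receives $\mathcal P(Y_j)$.

Let $\mathrm{Val}_\gamma(\pi)$ be the expected reward of this placement, which may exceed capacities. To *repair* it, multiply the vectors $y_L$ and $Y_j$ by $1-\varepsilon$ before sampling. If a node still overflows, discard its sample and keep only its core, if it has one.

**Lemma 2.** *The repaired placement is feasible, and its expected reward is at least $(1-2\varepsilon)\mathrm{Val}_\gamma(\pi)$.*

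*Proof.* See Appendix A. ∎

### B. Linear Programming Step for Set Rewards

*Proof of Theorem 3.* For user $k$ and node $j$, define the following sums over cores at $j$:
$$a_{kj}:=\sum_{L\cap W_k\ne\emptyset}\mu_L,\qquad \zeta_{kj}:=\sum_{L\cap W_k=\emptyset}\min\Big\{\mu_L,\sum_{\omega\in W_k\cap\Omega_j}z_{L,\omega}\Big\}.$$
Maximize $\sum_kr_k\alpha_k$ over $\Pi$, where $\alpha_k:=\min\{1,\sum_j(a_{kj}+\zeta_{kj})\}$. This can be written as a linear program, and $\pi^*$ has value $f(O)$.

Run the procedure with $\gamma=\gamma_*$. Dropping subscripts, node $j$ meets $W_k$ with probability at least
$$\gamma(a+\kappa\zeta)+(1-\gamma)(1-e^{-\zeta}).\tag{3}$$
Let $q(x):=x-1+e^{-x}$. Since $\gamma\kappa+1-\gamma=\gamma$, expression (3) equals $\gamma a+\gamma\zeta-(1-\gamma)q(\zeta)$.

The function $q(x)/x^2=\int_0^1(1-s)e^{-xs}ds$ is decreasing, and $\gamma^2>1-\gamma$. Hence $(1-\gamma)q(\zeta)\le q(\gamma\zeta)$, and (3) is at least
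$$\gamma a+1-e^{-\gamma\zeta}\ge1-e^{-\gamma(a+\zeta)}.$$
By independence, user $k$ is satisfied with probability at least $1-e^{-\gamma\alpha_k}\ge\rho_*\alpha_k$. Lemmas 1 and 2 finish the proof. ∎

## V. Overall Algorithm

A general reward has no such linear program. Instead, for any plan $\pi$ we sample an affine function on $\Pi$. Its value at $\pi^*$ is always at least $f(O)$, and its expected value at $\pi$ is exactly $\mathrm{Val}_{\gamma_0}(\pi)/\rho_0$. Gradient ascent on these functions then finds a good plan.

Throughout this section, $\gamma=\gamma_0$.

### A. Probability Distribution

Let $t_0:=\gamma-\kappa>0$ and $u(t):=1-\gamma+t$. For $t\in[0,\gamma]$, define
$$
(p(t),b(t)):=
\begin{cases}
\left(\dfrac{1-e^{-t}}{1-e^{-u(t)}},\ 0\right),&t\le t_0,\\[2mm]
\left(1-\gamma,\ \gamma(t-t_0)/\kappa\right),&t\ge t_0.
\end{cases}
$$
Equation (1) says precisely that the two expressions agree at $t_0$. Differentiation gives
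$$
(p',b')=
\begin{cases}
\left((1-p)/(1-e^{-u}),\ 0\right),&t<t_0,\\
\left(0,\ (1-p)/\kappa\right),&t>t_0.
\end{cases}\tag{4}
$$
We have $p(t)\le1-\gamma$ and $b(t)\le t$. We can therefore define independent random sets
$$
X_j(t):=
\begin{cases}
\mathcal P(u(t)Y_j)&\text{with probability }p(t)\quad\text{(the mixed case)},\\
L\cup\mathcal P(y_L)&\text{with probability }b(t),\\
L&\text{with probability }t-b(t),\\
\emptyset&\text{otherwise},
\end{cases}
$$
where $L$ is drawn from $\mu$ at $j$. Put $F(t):=\mathbb E f(\bigcup_jX_j(t))$. Then $F(0)=0$ and $F(\gamma)=\mathrm{Val}_\gamma(\pi)$.

Let $\mathcal E_a$ be the distribution on $[0,a]$ with density $e^\sigma/(e^a-1)$. If $h$ is absolutely continuous and $h(0)=0$, integrating $(e^\sigma h)'$ gives
$$\mathbb E_{\sigma\sim\mathcal E_a}[h(\sigma)+h'(\sigma)]=\frac{h(a)}{1-e^{-a}}.\tag{5}$$

### B. Sampling an Upper Bound

**Algorithm 1: Sampling $\Lambda$ at a plan $\pi$**

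1. Draw $t\sim\mathcal E_\gamma$ and the sets $X_j=X_j(t)$. Put $X:=\bigcup_jX_j$ and $g_j:=f(\,\cdot\mid X\setminus\Omega_j)$.
2. For each node $j$ and each core $L$ at $j$, define a set $B_L$ and a number $a_L$:
   - (a) If $j$ is mixed, put $B_L:=X_j$ and $a_L:=g_j(L)$.
   - (b) If $j$ is not mixed and $t<t_0$, draw $\sigma\sim\mathcal E_{u(t)}$ and $B_L:=\mathcal P(\sigma Y_j)$. Put $a_L:=g_j(L)+g_j(B_L)$.
   - (c) Otherwise, draw $\sigma\sim\mathcal E_1$ and $B_L:=L\cup\mathcal P(\sigma y_L)$. Put $a_L:=g_j(B_L)$.
3. Output the affine function
$$\Lambda(\mu',z'):=f(X)+\sum_j\sum_{L\text{ at }j}\Big(\mu'_La_L+\sum_\omega z'_{L,\omega}\,g_j(\omega\mid B_L)\Big).$$

**Lemma 3.** *Every outcome satisfies $\Lambda(\pi^*)\ge f(O)$. Moreover, $\mathbb E\,\Lambda(\pi)=\mathrm{Val}_\gamma(\pi)/\rho_0$.*

*Proof.* Monotonicity and submodularity give
$$f(O)\le f(X)+\sum_jg_j(L_j^*\cup A_j\mid X_j).$$
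Write $L=L_j^*$. We claim that the $j$th term is at most $a_L+\sum_{\omega\in A_j}g_j(\omega\mid B_L)$.

In case (a), this follows from subadditivity and $g_j(L\mid X_j)\le g_j(L)$. In the other cases, we first drop the conditioning on $X_j$. We then bound $g_j(L\cup A_j)$ by $g_j(L)+g_j(B_L\cup A_j)$ in case (b), and by $g_j(B_L\cup A_j)$ in case (c). Submodularity gives the claim, and hence the first assertion.

For the second assertion, fix $t$, $j$ and $X\setminus\Omega_j$. Put
$$\ell:=\sum_L\mu_Lg_j(L),\quad h(\sigma):=\mathbb E\,g_j(\mathcal P(\sigma Y_j)),\quad k:=\sum_L\mu_L\,\mathbb E\,g_j(\mathcal P(y_L)\mid L).$$
By (2) and (5), the expected contribution of node $j$ to $\Lambda(\pi)$ in cases (a), (b) and (c) is, respectively,
$$\ell+h'(u),\qquad \ell+\frac{h(u)}{1-e^{-u}},\qquad \ell+\frac k\kappa .$$
Case (a) has probability $p$. By (4), the overall expectation is therefore
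$$\ell+p\,h'(u)+p'h(u)+b'k=\frac{d}{dt}\big[t\ell+p\,h(u)+bk\big].$$
The bracket is $\mathbb E\,g_j(X_j(t))$ with $g_j$ held fixed.

Now average over the other nodes and sum over $j$. Since the nodes are independent, the product rule shows that the result is $F'(t)$. Thus $\mathbb E[\Lambda(\pi)\mid t]=F(t)+F'(t)$, and (5) completes the proof. ∎

### C. Finding the Plan

Let $D$ be the number of coordinates of a plan, $n:=|\Omega|$, and $f_{\max}:=\max_\omega f(\{\omega\})\le\mathrm{OPT}$. We may assume that $f_{\max}>0$.

**Algorithm 2: Service placement**

1. Put $T:=(2nD/\varepsilon)^2$ and choose any $\pi_1\in\Pi$.
2. For $i=1,\ldots,T$, sample $\Lambda_i$ at $\pi_i$ by Algorithm 1. Let $\pi_{i+1}$ be the Euclidean projection onto $\Pi$ of
$$\pi_i+\frac{\nabla\Lambda_i}{2nf_{\max}\sqrt T}.$$
3. Choose $i\in\{1,\dots,T\}$ uniformly. Output the repaired placement for $\pi_i$ and $\gamma_0$.

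*Proof of Theorem 1.* We use the regret bound for online gradient ascent [9]. Consider a compact convex set of diameter at most $\Delta$ and any $T$ affine functions with gradient norms at most $\Gamma$. With step size $\Delta/(\Gamma\sqrt T)$, the total regret against every fixed point is at most $\Delta\Gamma\sqrt T$.

Here $\Pi\subseteq[0,1]^D$, and all gradient entries lie in $[0,2nf_{\max}]$. Hence, on every outcome,
$$\frac1T\sum_i\Lambda_i(\pi_i)\ge\frac1T\sum_i\Lambda_i(\pi^*)-\varepsilon f_{\max}\ge f(O)-\varepsilon\,\mathrm{OPT}.$$
Take expectations and apply Lemma 3 conditionally on $\pi_i$. By Lemmas 1 and 2, the expected reward of the output is at least
$$(1-2\varepsilon)\big(1-(d+1)\varepsilon\big)\rho_0\,\mathrm{OPT}.$$
The running time is bounded next. ∎

### D. Computational Complexity

There are at most $|V|(|S|+1)^{4d^2/\varepsilon^4}$ cores. Thus $D$, $T$ and the number of queries are polynomial for fixed $d$ and $\varepsilon$. Each projection is a convex quadratic program. We sample with polynomially many random bits and round each point to polynomial precision before projecting it. This changes the guarantee by a negligible amount.

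## VI. Hard Instances

We now prove Theorem 2. It suffices to treat $d=3$, since further resources can be left unused. The notation in this section is local, and $\gamma=\gamma_*$.

We fix $\eta:=10^{-4}$. We then choose a small $\delta>0$, and after that a small $\varepsilon>0$ with $1/\varepsilon$ an integer. None of these depends on the number $N$ of nodes.

### A. Nodes and Services

There are $m:=4/\varepsilon^2$ classes of services. Each class has one *large* service and $4N^2/\varepsilon^2$ *small* services. Every node has capacity $(1,1,1)$. With $\nu:=1/(N+2)$, the sizes in class $\ell$ are
$$\text{large: }(0,\,1-\nu^\ell,\,1-\nu^{m+1-\ell}),\qquad\text{small: }\tfrac1N(1,\,\nu^\ell,\,\nu^{m+1-\ell}).$$
Two large services do not fit together. Since $\nu^{\ell-1}/N>\nu^\ell$, a large service excludes the small services of all lower classes. The third resource likewise excludes all higher classes. A node can therefore hold exactly the following:

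- up to $N$ small services of any classes; or
- one large service and up to $N$ small services of the same class.

Each node $j$ independently receives a *secret*. It consists of a uniform class $\ell_j$ and a uniform set $A_j$ of $N$ small replicas of that class at $j$. The *planted placement* puts $A_j$ and the large service of class $\ell_j$ on each node $j$.

### B. The Reward Function

Let $\sigma:=(1-\eta)^2$ and $B:=e^{1/\eta}-1$. For $x\ge0$, define
$$\varphi(x):=1-e^{-x},\qquad\chi(x):=\sigma\eta(1-e^{-x/\eta}),$$
$$\psi(x):=\chi(x)+(1-\sigma\eta)\big(1-\eta\ln(1+Be^{-x})\big).$$
These functions are increasing and concave, and they vanish at zero. They also satisfy
$$\psi(\infty)=1,\qquad\chi(x)\le\min\{x,\eta\},\qquad0\le\psi(x)-\chi(x)\le\eta x.\tag{6}$$
Let $\xi(v):=2(1-e^{-v})-v$ for $v\le\ln2$, and $\xi(v):=1-\ln2$ for larger $v$. This function is concave, nondecreasing and continuously differentiable, with $\xi'\le1$.

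Given a placement $X$, let $n_{j\ell}$ be its number of small class-$\ell$ replicas at $j$, divided by $N$. Define the *coordinates*
$$w_j:=\big(|X\cap A_j|/N-\varepsilon\big)^+,\qquad x_{j\ell}:=n_{j\ell}-\mathbf 1[\ell=\ell_j]\,w_j .$$
For $h\in\{\varphi,\chi,\psi\}$, put $h_{j\ell}:=h(x_{j\ell})$ if $\ell\ne\ell_j$, and
$$h_{j\ell_j}:=(1-w_j)\,h(x_{j\ell_j})+w_j\,h(\infty).$$
Writing $\langle\cdot\rangle$ for the average over nodes, define
$$
\begin{aligned}
\tau&:=\Big\langle\sum_{\ell\ne\ell_j}\varphi_{j\ell}\Big\rangle,&\tau^*&:=\langle\varphi_{j\ell_j}\rangle,\\
M&:=\Big\langle\sum_{\ell\ne\ell_j}\psi_{j\ell}\Big\rangle,&M^*&:=\langle\psi_{j\ell_j}\rangle,\\
H&:=\Big\langle1-\prod_\ell(1-\psi_{j\ell})\Big\rangle,&R&:=\Big\langle\xi\Big(\sum_\ell\chi_{j\ell}\Big)\Big\rangle,\\
Z&:=\Big\langle\sum_\ell n_{j\ell}\Big\rangle,&b&:=2(1-e^{-2\eta Z}).
\end{aligned}
$$
Let $y:=(\tau^*-\varepsilon)^+$, $t:=\tau+\min\{\tau^*,\varepsilon\}$ and $E:=e^{-t}$. Put
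$$A:=E-\delta\big[(E-E^2)R+(2E-E^2)b-E^2M\big],$$
$$U:=(1-y)A-\delta E^2(H-M^*).\tag{7}$$
The reward for small services is
$$f_1:=\min\{1,\ 1-U+\varepsilon Z\}.$$

Let $Z'$ be the number of large replicas in $X$, divided by $N$. Let $y':=(u'-\varepsilon)^+$, where $u'$ is the fraction of nodes holding the large service of their secret class. Define
$$f_2:=\min\{1,\ 1-(1-y')e^{-(Z'-y')}+\varepsilon Z'\},\qquad f:=\gamma f_1+(1-\gamma)f_2 .$$

With $\delta=0$, the construction would give only the bound $\rho_*$. The terms in $\delta$ penalize a node that fills its capacity with many classes, as a mixed node does. They are balanced so that submodularity is preserved.

**Lemma 4.** *There is $\delta_0>0$, independent of $\varepsilon$ and $N$, such that for $\delta\le\delta_0$ the function $f$ is monotone and submodular, with $f(\emptyset)=0$. Moreover, $U\le2$, and the planted placement has reward at least $1-4\varepsilon$.*

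*Proof.* See Appendix B. ∎

### C. Hiding the Secrets

Let $\bar f$ be obtained by setting $w_j=y=y'=0$ and $t=\tau+\tau^*$ in the formulas above. Then $U$ becomes
$$\bar U=e^{-t}+\delta e^{-2t}\big[Q-(e^t-1)R-(2e^t-1)b\big],\tag{8}$$
where $Q:=M+M^*-H$. Every quantity in (8) is symmetric in the classes, so $\bar f$ does not depend on the secrets. Appendix B shows that $\psi\le\varphi$. Hence $Q\le t$ and $\bar U\le2$.

**Lemma 5.** *For each fixed placement $X$, feasible or not,*
$$\Pr[f(X)\ne\bar f(X)]\le(N+2)e^{-\varepsilon^2N/2}.$$

*Proof.* If $Z\ge2/\varepsilon$, both versions of $f_1$ equal one. Otherwise, $X$ contains at most an $\varepsilon/2$ fraction of the small replicas of any class at any node. Hoeffding's inequality for sampling without replacement gives $\Pr[w_j>0]\le e^{-\varepsilon^2N/2}$.

The quantity $\langle\varphi(n_{j\ell_j})\rangle$ is an average of independent variables in $[0,1]$, with mean at most $Z/m\le\varepsilon/2$. It therefore exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2N/2}$.

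The same argument applies to $f_2$, using $Z'$ and $u'$. A union bound finishes the proof. ∎

### D. The Reward Without the Secrets

We need one elementary estimate. For any collection of classes at a node with arguments $x_\ell$, put $v:=\sum\chi(x_\ell)$ and $\Delta:=\sum(\psi-\chi)(x_\ell)$. Comparing products factor by factor, and using $e^{-a}-(1-a)\le a^2/2$ and (6), gives
$$1-\prod(1-\psi(x_\ell))\le1-e^{-v}+\eta v/2+\Delta.\tag{9}$$

**Lemma 6.** *There are $\delta\in(0,\delta_0]$ and $\delta_1>0$, independent of $\varepsilon$ and $N$, such that $\bar f(X)\le\rho_*-\delta_1+\varepsilon$ for every feasible $X$.*

*Proof.* Let $\beta$ be the fraction of nodes holding a large service. Such a node contributes at most $\kappa$ to $t$, at most $\eta$ to $R$, and a nonnegative amount to $Q$.

At any other node, $\sum_\ell x_{j\ell}\le1$. Define its loss
$$\lambda_j:=1-\sum_\ell\varphi(x_{j\ell})\ \ge\ 1-\sum_\ell x_{j\ell}+\frac13\sum_\ell x_{j\ell}^2 .$$
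Since $\chi(x)\ge\sigma(x-x^2/(2\eta))$, we have $1\ge v\ge1-2\eta-2\lambda_j/\eta$ at this node. By (9), its contribution to $Q$ is at least
$$v-1+e^{-v}-\eta/2\ \ge\ e^{-1}-3\eta-2\lambda_j/\eta.$$
With $\lambda:=1-\beta/e-t\ge0$, averaging gives
$$Q\ge(1-\beta)/e-3\eta-2\lambda/\eta,\qquad R\le(1-\beta)(1-\ln2)+\eta.$$
Also $Z\le1$, $Z'=\beta$, $t\le1$ and $b\le4\eta$. Substituting into (8) yields
$$1-\bar f(X)\ \ge\ \Gamma(\beta,t)+\gamma\delta e^{-2t}J(\beta,t)-\varepsilon,$$
where
$$\Gamma:=\gamma e^{-t}+(1-\gamma)e^{-\beta},$$
$$J:=(1-\beta)\big[e^{-1}-(e^t-1)(1-\ln2)\big]-25\eta-2\lambda/\eta.$$

Consider the compact set $0\le\beta\le1$, $0\le t\le1-\beta/e$. On this set $\gamma t+(1-\gamma)\beta\le\gamma$, because $\gamma/e=1-\gamma$. Strict convexity gives $\Gamma\ge e^{-\gamma}$, with equality only at $\beta=t=\gamma$. At that point, $\lambda=0$ and
$$J>0.268\,(0.3678-0.3306)-25\eta>0.$$

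Thus $J>0$ on a neighborhood of that point. Outside the neighborhood, $\Gamma$ exceeds $e^{-\gamma}$ by a constant, and $J$ is bounded. For small enough $\delta$, the minimum of $\Gamma+\gamma\delta e^{-2t}J$ is therefore $e^{-\gamma}+\delta_1$ for some $\delta_1>0$. ∎

*Proof of Theorem 2.* Fix the random bits of an algorithm making at most $q$ queries, and run it on $\bar f$. Count its output as one further query. These $q+1$ sets do not depend on the secrets.

By Lemma 5, $f$ and $\bar f$ agree on all of them, except with probability $(q+1)(N+2)e^{-\varepsilon^2N/2}$. When they agree, the run on $f$ is identical to the run on $\bar f$.

Take $q\le2^{\varepsilon^2N/4}$. Since $f\le1$, Lemma 6 bounds the expected reward by $\rho_*-\delta_1+\varepsilon+o(1)$. By Lemma 4, $\mathrm{OPT}\ge1-4\varepsilon$. For small $\varepsilon$ and large $N$, some choice of secrets therefore gives a ratio at most $\rho_1:=\rho_*-\delta_1/2$. ∎

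## VII. Related Work

Poularakis et al. [4] study placement and routing with several resources and allow bounded capacity violations. Their model includes per-request consumption of node capacity, which ours does not. Hudson et al. [5] allow several implementations of a service, with each user tied to one node. Fairstein et al. [8] obtain $1-e^{-1}-\varepsilon$ for submodular multiple knapsack, where there is one resource and the reward ignores which bin holds an item.

Filmus, Schwartz and Smal [10] separated explicit coverage from general submodular maximization when half of the ground set may be chosen. Their coverage algorithm uses semidefinite programming. In our setting, a linear program already beats the oracle bound.

Several of our tools come from earlier work. Enumerating large items and rounding small ones is standard [6], [8], and the correlation argument in Lemma 2 follows [3]. Our affine bounds are nested applications of the inequality of Nemhauser, Wolsey and Fisher [11]. The use of $F+F'$ comes from the continuous greedy analysis [7]. Exponential weights appear in non-oblivious local search [12], and were combined with gradient ascent in [13]. Hiding a planted solution by making the function locally symmetric follows [14], [15].

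## VIII. Conclusion

For every fixed $d\ge3$, the best ratio for MSP with polynomially many value queries is at least $0.51406$ and strictly below $\rho_*<0.5187$. Set rewards can be approximated arbitrarily closely to $\rho_*$, so they are strictly easier.

We have not determined the exact threshold. The gap $\rho_*-\rho_1$ that our proof gives is very small. The algorithm also applies to $d\le2$, but we make no claim of near-optimality there. Its running time has a large exponent, and a practical algorithm with a ratio above $1/2$ remains to be found.

## References

[1] S. Pasteris, S. Wang, M. Herbster, and T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," *IEEE INFOCOM*, 2019; arXiv:1906.07055.

[2] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

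[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, 2012.

[4] K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor, and L. Tassiulas, "Joint service placement and request routing in multi-cell mobile edge computing networks," *IEEE INFOCOM*, 2019.

[5] N. Hudson, H. Khamfroush, and D. E. Lucani, "QoS-aware placement of deep learning services on the edge with multiple service implementations," arXiv:2104.15094, 2021.

[6] A. Kulik, H. Shachnai, and T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, 2013.

[7] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[8] Y. Fairstein, A. Kulik, J. Naor, D. Raz, and H. Shachnai, "An almost optimal approximation algorithm for monotone submodular multiple knapsack," arXiv:2004.12224, 2020.

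[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[10] Y. Filmus, R. Schwartz, and A. V. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint," *IPCO*, 2025.

[11] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, 1978.

[12] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, 2014.

[13] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[14] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[15] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

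## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $X$ be optimal. If $X$ has at most $K/\varepsilon$ replicas at node $j$, make them the core and put $A_j:=\emptyset$.

Otherwise, for each resource $h$, let $T_h$ consist of the $K/\varepsilon$ replicas of $X\cap\Omega_j$ that use the most of resource $h$. Split $T_h$ into $1/\varepsilon$ groups of $K$ replicas, and delete a uniformly random group. Let $L_j^*$ be the surviving part of $\bigcup_hT_h$, and let $A_j$ be the rest of $X\cap\Omega_j$ outside this union.

The residual capacity in resource $h$ covers both $A_j$ and the group deleted from $T_h$. That group uses at least $K$ times as much of resource $h$ as any member of $A_j$. Hence $\mathbf 1_{A_j}\in\mathcal Y_{L_j^*}$.

Order $X$, and give each replica its marginal value over its predecessors. By submodularity, $f(O)$ is at least the sum of these values over the surviving replicas. Each replica survives with probability at least $1-d\varepsilon$, so some outcome has $f(O)\ge(1-d\varepsilon)f(X)$. ∎

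*Proof of Lemma 2.* Feasibility is immediate. Each node uses a vector $v$ and a budget $r$, namely $(y_L,\bar c_L)$ or $(Y_j,c_j)$. In both cases, $\sum_\omega s_\omega v_\omega\le r$, and $s_\omega\le r/K$ on the support of $v$.

Let $W:=\mathcal P((1-\varepsilon)v)$. In a resource with $r^h>0$, the load of $W\setminus\{\omega\}$ has mean at most $(1-\varepsilon)r^h$ and variance at most $(r^h)^2/K$. Resources with $r^h=0$ receive no load. Let $\mathcal B_\omega$ be the event that $s(W\setminus\{\omega\})\not\le(1-1/K)r$. By Chebyshev's inequality,
$$\Pr[\mathcal B_\omega]\le\frac{4d}{\varepsilon^2K}=\varepsilon.$$

Let $g$ be monotone submodular with $g(\emptyset)=0$, and order the replicas. Then
$$g(W)\,\mathbf 1[s(W)\not\le r]\le\sum_\omega\mathbf 1[\omega\in W]\;g(\omega\mid W_{<\omega})\;\mathbf 1[\mathcal B_\omega].$$
The first factor is independent of the other two. The second is decreasing in $W$, and the third is increasing. Harris' inequality therefore bounds the expectation by $\varepsilon\,\mathbb E g(W)$. Concavity gives $\mathbb E g(W)\ge(1-\varepsilon)\mathbb E g(\mathcal P(v))$. The repaired sample thus retains a $1-2\varepsilon$ fraction of $\mathbb E g(\mathcal P(v))$.

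Finally, couple the repaired contents $X_j'$ with the original contents $X_j$ so that $X_j'\subseteq X_j$. Submodularity gives
$$f\Big(\bigcup_jX_j'\Big)\ge\sum_jf(X_j'\mid X_{<j}).$$
Apply the preceding bound to $g=f(\,\cdot\mid X_{<j}\cup L)$, with $L=\emptyset$ at a mixed node, and sum over $j$. ∎

## Appendix B: Proof of Lemma 4

Constants in $O(\cdot)$ depend only on $\eta$.

**Step 1: One-variable estimates.** For $h\in\{\chi,\psi\}$, the formulas give
$$h(\infty)-h(x),\quad h'(x),\quad|h''(x)|\ =\ O(e^{-x}).\tag{10}$$
We also have
$$\varphi'=1-\varphi,\qquad\chi'\ge\chi(\infty)-\chi,\qquad\psi'\le1-\psi.\tag{11}$$
Only the last inequality needs proof. Put $a:=Be^{-x}/(1+Be^{-x})$ and $q:=-\ln(1-a)-a$. Then $-q'=a^2\le2q$ and $q(0)\ge1/\eta-1$. Hence
$$1-\psi-\psi'\ \ge\ (1-\eta)\eta q-\sigma e^{-x/\eta}\ \ge\ \sigma e^{-2x}-\sigma e^{-x/\eta}\ \ge\ 0.$$

From (11) we get $\psi\le\varphi$, so $M\le t$ and $EM\le1$. Also $R\le1$ and $b\le2$. Thus each of $A$, $-A_t$ and $A_{tt}$ equals $E(1+O(\delta))$, where subscripts denote partial derivatives. By (10),
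$$0\le H-M^*\le1-M^*=O(1-\tau^*)=O(1-y).$$
In particular, $U\le2(1-y)$ for small $\delta$. The planted placement has $1-y\le2\varepsilon$ and $1-y'=\varepsilon$, so its reward is at least $1-4\varepsilon$. Direct substitution gives $f(\emptyset)=0$.

**Step 2: Derivatives of (7).** Regard $U$ as a function of $t,y,R,b,H,M,M^*$. It is jointly affine in the last five variables. Step 1 gives
$$-U_t,\ U_{tt}=(1-y)E(1+O(\delta)),\qquad-U_y,\ U_{ty}=E(1+O(\delta)).$$
The remaining derivatives satisfy
$$
\begin{gathered}
U_R,U_b,U_H\le0,\qquad U_M=\delta(1-y)E^2,\qquad U_{M^*}=\delta E^2,\\
U_{tb},U_{tH},U_{yR},U_{yb}\ge0,\qquad U_{yy}=U_{yH}=U_{yM^*}=0,\\
U_{tR},U_{tM}=O(\delta(1-y)E),\qquad U_{tM^*},U_{yM}=O(\delta E).
\end{gathered}
$$

**Step 3: Derivatives in the coordinates.** We show that $\partial_zU\le0$ and $\partial_z\partial_{z'}U\ge0$ for all coordinates $z,z'$, on each side of $\tau^*=\varepsilon$.

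Call $x_{j\ell_j}$ and $w_j$ *secret* coordinates. A secret coordinate is *late* if $\tau^*\ge\varepsilon$. Put $\dot z:=\partial_z(\tau+\tau^*)\ge0$. A late coordinate increases $y$ at rate $\dot z$, and any other coordinate increases $t$ at that rate. Only secret coordinates move $M^*$, and only the others move $M$. If a secret coordinate is not late, then $y=0$.

All of $R,b,H,M,M^*$ are nondecreasing in every coordinate. By (10), the derivatives $\partial_zR$, $\partial_zM$ and $\partial_zM^*$ are $O(\dot z)$.

The main term of $\partial_zU$ is $U_t\dot z$ or $U_y\dot z$. The only positive term comes from $M$ or $M^*$, and it is an $O(\delta)$ fraction of the main term in absolute value. Hence $\partial_zU\le0$.

The chain rule splits $\partial_z\partial_{z'}U$ into two parts. The first contains the second derivatives from Step 2.

- If both coordinates are late, all its terms are nonnegative.
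- If exactly one is late, it is at least $E(1-O(\delta))\dot z\dot z'$.
- If neither is late, it is at least $(1-y)E(1-O(\delta))\dot z\dot z'$. Here $U_{tM^*}$ occurs only when $y=0$.

The second part contains the second derivatives of $\tau,\tau^*,R,b,H,M,M^*$ in the coordinates. Those of $R$ and $b$ are nonpositive by concavity. Those of $H$ are nonpositive because $\prod_\ell(1-\psi_{j\ell})$ is a product of nonnegative, decreasing, convex functions of single coordinates. These three quantities therefore contribute nonnegatively.

The other terms vanish unless $z$ and $z'$ belong to the same class at the same node. In that case, $\partial_z\partial_{z'}\varphi_{j\ell}\le0$ is multiplied by $U_t/N$ or $U_y/N$, giving a nonnegative term. By (10), $|\partial_z\partial_{z'}\psi_{j\ell}|=O(|\partial_z\partial_{z'}\varphi_{j\ell}|)$. The term from $M$ or $M^*$ is thus an $O(\delta)$ fraction of that nonnegative term. Both parts are nonnegative for small $\delta$.

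**Step 4: Crossing $\tau^*=\varepsilon$.** At this boundary, the derivative in a secret coordinate jumps by $(U_y-U_t)\dot z$. The other derivatives are continuous. From (7), at $y=0$,
$$U_y-U_t=\delta E^2\big[R+b+M-2(H-M^*)\big].\tag{12}$$
We show that the bracket is nonnegative.

Let $\theta_j:=1-\prod_{\ell\ne\ell_j}(1-\psi_{j\ell})$, so that $H-M^*\le\langle\theta_j\rangle$. Apply (9) to the classes other than $\ell_j$. Together with (6), this gives
$$2\theta_j-\sum_{\ell\ne\ell_j}\psi_{j\ell}\ \le\ 2(1-e^{-v})-v+\eta v+\Delta\ \le\ \xi(v)+2\eta\sum_\ell n_{j\ell}.$$
The left side is also at most $\theta_j\le1$. Averaging yields
$$2(H-M^*)-M\le R+\min\{1,2\eta Z\}\le R+b.$$
So (12) is nonnegative. Every right partial derivative of $U$ is therefore nonpositive and nondecreasing in every coordinate, on the whole domain.

**Step 5: Returning to sets.** Adding replicas of $A_j$ first increases $x_{j\ell_j}$ and then, beyond an $\varepsilon$ fraction of $A_j$, increases $w_j$. Adding any other small replica increases one $x$-coordinate. It remains to check that
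$$\partial_{w_j}U\ge\partial_{x_{j\ell_j}}U\qquad\text{at }w_j=0.$$
We compare the two directions using (11).

- They have the same effect on $\varphi_{j\ell_j}$ and on $Z$.
- Direction $w_j$ increases $\psi_{j\ell_j}$ at least as fast, and $\partial U/\partial\psi_{j\ell_j}=\delta E^2\theta_j/N\ge0$.
- Direction $w_j$ increases $\chi_{j\ell_j}$ at most as fast, and $\partial U/\partial\chi_{j\ell_j}\le0$.

The inequality follows, so $1-U$ is a monotone submodular set function. Adding the modular function $\varepsilon Z$ and truncating at one preserve both properties. This handles $f_1$.

For $f_2$, write
$$(1-y')e^{-(Z'-y')}=e^{-(Z'-u')}\cdot\big(1-(u'-\varepsilon)^+\big)e^{-\min\{u',\varepsilon\}}.$$
The two factors are nonnegative, decreasing and convex in $Z'-u'$ and $u'$, respectively. These variables count disjoint sets of replicas, so the product is decreasing and supermodular. Hence $f_2$, and with it $f$, is monotone and submodular. ∎
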